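\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\title{On the Running Means of Gibbs Samplers for Logistic Regression with Cauchy Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In logistic regression with independent Cauchy priors, a coefficient has no posterior mean when its predictor separates the data unaided. A Gibbs sampler still returns a finite average, and we ask what that number is. For the P\'olya-Gamma sampler of Ghosh, Li and Mitra (2018), we prove that the average of $N$ iterations is asymptotically the posterior mean truncated at an explicit multiple of $\sqrt N$, plus an error with a Landau distribution. Independent runs therefore agree to first order, but on a value that depends on the algorithm. Exact draws, the P\'olya-Gamma sampler and the Holmes-Held sampler have the same target, and their averages stand in the limiting ratio $6:3:2$. We give extensions to the probit link and to multivariate Cauchy priors. When all posterior means exist but two predictors separate the data, the Monte Carlo error has exact order $N^{-1/3}$ and a $3/2$-stable limit. Under Student-$t$ priors, the P\'olya-Gamma averages have finite asymptotic variances if and only if the third posterior moment is finite.
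\end{abstract}

\section{Introduction}

Binary data are separated when some linear function of the predictors places no observation on the wrong side of zero. The logistic likelihood then has no maximum (Albert and Anderson 1984), and the prior governs the posterior in the separating directions. Gelman et al.\ (2008) proposed independent Cauchy priors as a default that remains usable in this situation. Ghosh et al.\ (2018) showed that, under these priors, a coefficient lacks a posterior mean exactly when its predictor is a \emph{solitary separator}, that is, separates the data on its own. Karaku\c{s} and Ey\"upo\u{g}lu (2026) have since determined which posterior moments of every order are finite.

What an analyst reports as a posterior mean is usually an average of Markov chain output, and this average is finite whether or not the mean exists. Ghosh et al.\ (2018) adapted the P\'olya-Gamma sampler of Polson et al.\ (2013) to Student-$t$ priors and plotted its running means for two separated datasets. In the first, the running mean of the slope drifted upwards. In the second, the posterior means existed but the running means settled very slowly.

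The convergence theory of the P\'olya-Gamma sampler does not explain these plots. Under normal priors the sampler is uniformly ergodic (Choi and Hobert 2013) and has polynomial mixing time bounds (Lee and Zhang 2024). Under a flat prior it is geometrically ergodic whenever the posterior is proper, which excludes separation (Wang and Roy 2018). For heavy tailed targets, Jarner and Roberts (2007) obtained polynomial convergence rates for several algorithms, and Bre\v{s}ar et al.\ (2025) gave drift criteria for the failure of the central limit theorem. Such criteria do not identify the limit that takes its place.

Stable limits for time averages are known for Markov chains with a spectral gap (Jara et al.\ 2009), for one-dimensional diffusions (Lebeau and Puel 2019; B\'ethencourt 2021), and for multivariate Langevin diffusions (Fournier and Tardif 2020). The last two papers include the critical case with logarithmic centering, and are the closest precedents for our results. Their methods rest on a time change of a one-dimensional or radial process. Here the posterior tail is concentrated along cones that can have lower dimension than the parameter space, the steps of the sampler depend on the margin of every observation, and no autonomous radial process is available.

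We ask what a Gibbs sampler reports when the posterior mean does not exist. We have not found this question in the literature. For a solitary separator there is an explicit constant $c_j$ such that the average of $N$ independent posterior draws of $\beta_j$ grows in magnitude like $c_j\log N$. We prove that the P\'olya-Gamma average grows like $\frac12c_j\log N$, and we find its centering and limit law exactly. For the sampler of Holmes and Held (2006) the growth is $\frac13c_j\log N$. The same analysis gives the rate and the limit law of the Monte Carlo error in the second dataset of Ghosh et al.\ (2018).

As in the spectral approach of Lebeau and Puel (2019), we study the edge of the spectrum of a perturbed operator. Two ingredients make this possible. First, we bound the Dirichlet form of the sampler from below by the Cram\'er-Rao inequality and from above by the Gaussian Poincar\'e inequality, and show that the two bounds agree in the tails. Second, we prove a weighted Poincar\'e inequality for the posterior that holds for every pattern of separation. Inequalities of this type for Cauchy measures are due to Bobkov and Ledoux (2009). Our proof uses a mixture decomposition in the spirit of Madras and Randall (2002) and Qin (2026). For other comparisons of chains with diffusions, see the preprint arXiv:2612.42881.

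Section 2 treats coefficients without a posterior mean, first for the P\'olya-Gamma sampler and then for other samplers and priors. Section 3 treats the Monte Carlo error when the means exist. Section 4 discusses practical consequences and the cases we leave open. All proofs are in the Appendix.

\section{Running Means When the Posterior Mean Does Not Exist}

We first recall the model and the sampler. We then state the main result and extend it.

\subsection{A Short Review of the Model and the Sampler}

Let $y\in\{0,1\}^n$, and let $X$ be an $n\times p$ design matrix with rows $x_i^T$ and columns $X_j$. An intercept, if present, is one of the columns. We assume throughout that $X$ has full column rank. With $z_i=(2y_i-1)x_i$ and $F(t)=e^t/(1+e^t)$, the likelihood is
\[
L(\beta)=\prod_{i=1}^nF(z_i^T\beta).
\]
The coefficients have independent Student-$t$ priors centered at zero, with $\nu\ge1$ degrees of freedom and scales $\sigma_j$. Cauchy priors correspond to $\nu=1$. We write $p(\beta)$ for the prior density and $p(y)=\int L(\beta)p(\beta)\,d\beta$.

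One iteration of the P\'olya-Gamma sampler has two steps.
\begin{enumerate}
\item Given $\beta$, draw independently $\omega_i\sim\mathrm{PG}(1,|x_i^T\beta|)$ and $\gamma_j\sim\mathrm{IG}\{(\nu+1)/2,(\beta_j^2+\nu\sigma_j^2)/2\}$.
\item Draw $\beta\sim\mathrm N(\frac12V\sum_iz_i,\,V)$, where $V^{-1}=X^T\diag(\omega_i)X+\diag(1/\gamma_j)$.
\end{enumerate}
The running mean is $\bar\beta_N=N^{-1}\sum_{t=1}^N\beta^{(t)}$, with entries $\bar\beta_{N,j}$. In all limits the data are fixed and $N\to\infty$. The starting point is arbitrary unless we say otherwise.

\begin{definition}
Let $S\subseteq\{1,\dots,p\}$ be nonempty. Observation $i$ is tied for $S$ if the subvector $x_{i,S}$ is zero. The set $S$ is separating if the open cone
\[
\cC_S=\{b\in\R^S:\ z_{i,S}^Tb>0\text{ for every untied }i\}
\]
is nonempty. A separating set with two elements is called a separating pair.
\end{definition}

Thus $X_j$ is a solitary separator exactly when $\{j\}$ is separating. Separating pairs appear in the criterion of Karaku\c{s} and Ey\"upo\u{g}lu (2026) for finite posterior variances.

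\subsection{The Limit Law Under Independent Cauchy Priors}

For a solitary separator $X_j$, let $s_j\in\{-1,1\}$ be the sign of the elements of $\cC_{\{j\}}$, and define
\begin{equation}\label{eq:c}
c_j=\frac{\sigma_j}{\pi\,p(y)}\int\prod_{i:\,x_{ij}=0}F(z_i^T\beta)\,p(\beta)\,d\beta,
\qquad
M_j(r)=E\bigl(\beta_j1_{\{|\beta_j|\le r\}}\mid y\bigr).
\end{equation}
If $X_j$ separates completely, then $c_j=\sigma_j/\{\pi p(y)\}$. The posterior inherits the prior tail in the separating direction (compare Rainey 2016). Indeed, $P(s_j\beta_j>r\mid y)\sim c_j/r$ and $M_j(r)\sim s_jc_j\log r$.

A \emph{Landau} variable $\cL$ is defined by $E(e^{-\theta\cL})=\theta^\theta$ for $\theta>0$. It is stable with index one and totally skewed to the right. We write $\gamma_E$ for Euler's constant and $\Rightarrow$ for convergence in distribution.

\begin{theorem}\label{th:main}
Run the P\'olya-Gamma sampler under independent Cauchy priors. For each solitary separator $X_j$, let
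\[
r_{j,N}=2e^{-\gamma_E}\left(\frac{c_jN}{\sum_i|x_{ij}|}\right)^{1/2}.
\]
Then, jointly over the solitary separators,
\[
\bar\beta_{N,j}-M_j(r_{j,N})\ \Rightarrow\ \frac{s_jc_j}{2}\,\cL_j,
\]
where the $\cL_j$ are independent Landau variables. In particular, $\bar\beta_{N,j}/\log N\to s_jc_j/2$ in probability.
\end{theorem}

Theorem \ref{th:main} is proved in Appendix \ref{app:critical}.

\begin{remark}
For independent posterior draws, the classical stable limit theorem (Feller 1971, Chapter XVII) gives $\bar\beta_{N,j}-M_j(e^{1-\gamma_E}c_jN)\Rightarrow s_jc_j\cL$. The Gibbs sampler therefore reports, in the limit, half of what exact sampling reports.
\end{remark}

\begin{remark}
Running several chains does not reveal the problem. The running means of independent chains differ by $O_P(1)$, so their ratios tend to one. The variance within each chain tends to infinity, by the ergodic theorem applied to truncations of $\beta_j$. Hence the variance between the chain means is negligible relative to the variance within chains, and the basic scale reduction factor of Gelman and Rubin (1992) tends to one in probability.
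\end{remark}

The factor $1/2$ has a heuristic explanation, which the proof does not use. When $|\beta_j|\approx r$, the relevant $\omega_i$ are of order $1/r$, so the steps are of order $\sqrt r$. A visit to this level lasts about $r$ iterations. The level has posterior probability of order $1/r$, so visits begin about once in $r^2$ iterations. A run of length $N$ thus sees the posterior only out to about $\sqrt N$.

As a toy example, take a single success and an intercept with the default scale $\sigma_1=10$. Then $p(y)=1/2$, $c_1=20/\pi$ and $M_1(r)\approx c_1\log(r/10)$. Evaluated at $N=10^6$, the limit laws give about $36+3.2\,\cL$ for the Gibbs sampler and $88+6.4\,\cL$ for exact draws. Theorem \ref{th:main} also covers the slope in the first simulated dataset of Ghosh et al.\ (2018). There, each tenfold increase in $N$ eventually shifts the distribution of the running mean by about $1.15\,c_2$.

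\subsection{Extensions to Other Samplers and Priors}

The two-block sampler of Holmes and Held (2006) has the same target and different latent variables. It writes $y_i$ as the indicator that $x_i^T\beta+e_i>0$, where $e_i\mid\tau_i\sim\mathrm N(0,\tau_i)$ and $e_i$ is marginally logistic. It draws the pairs $(x_i^T\beta+e_i,\tau_i)$ jointly given $\beta$ and $y$, and then draws $\beta$ from its normal full conditional. Fixing $\tau_i=1$ gives the probit sampler of Albert and Chib (1993). In both samplers we update the $\gamma_j$ as before.

\begin{theorem}\label{th:other}
Suppose that the priors are independent Cauchy and $X_j$ is a solitary separator.
\begin{itemize}
\item[(1)] For the Holmes-Held sampler, $\bar\beta_{N,j}=M_j(N^{1/3})+O_P(1)$. In particular, $\bar\beta_{N,j}/\log N\to s_jc_j/3$ in probability.
\item[(2)] In probit regression, define $c_j$ and $M_j$ by \eqref{eq:c} with $F$ the standard normal distribution function. For the Albert-Chib sampler,
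\[
\bar\beta_{N,j}-M_j\left(\Bigl\{\frac{3e^{-2\gamma_E}c_jN}{\sum_ix_{ij}^2}\Bigr\}^{1/3}\right)\ \Rightarrow\ \frac{s_jc_j}{3}\,\cL .
\]
\end{itemize}
\end{theorem}

So the running means of two correct Gibbs samplers for one logistic posterior have limiting ratio $3/2$.

Ghosh et al.\ (2018) also showed that under a multivariate Cauchy prior, complete separation leaves no coefficient with a posterior mean. With location zero and scale matrix $\Sigma$, the P\'olya-Gamma sampler uses a single $\gamma\sim\mathrm{IG}\{(p+1)/2,(1+\beta^T\Sigma^{-1}\beta)/2\}$, and $\Sigma^{-1}/\gamma$ replaces $\diag(1/\gamma_j)$.

\begin{theorem}\label{th:mvc}
Run the P\'olya-Gamma sampler under this prior, and suppose that the cone $\cC=\{\beta:z_i^T\beta>0\text{ for all }i\}$ is nonempty. Then $\bar\beta_N-E(\beta1_{\{|\beta|\le\sqrt N\}}\mid y)$ converges in distribution. Moreover, with $\tilde\beta\sim\mathrm N(0,\Sigma)$,
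\[
\frac{\bar\beta_N}{\log N}\ \to\ \frac{E(\tilde\beta\,1_{\{\tilde\beta\in\cC\}})}{\sqrt{2\pi}\,p(y)}\quad\text{in probability.}
\]
\end{theorem}

The limit lies in $\cC$, so the direction of the running mean converges to that of a separating vector. When $\Sigma$ is the identity, this is the direction of the center of mass of the separating unit vectors, which Herbrich et al.\ (2001) use in their Bayes point machine. Theorems \ref{th:other} and \ref{th:mvc} are proved in Appendix \ref{app:critical}.

\section{Running Means When the Posterior Mean Exists}

This section concerns the P\'olya-Gamma sampler with independent priors. When a posterior mean exists, the running mean converges to it, and the question is how quickly.

\begin{theorem}\label{th:pair}
Suppose that the priors are Cauchy and there is no solitary separator.
\begin{itemize}
\item[(1)] If $j$ belongs to a separating pair, then $N^{1/3}\{\bar\beta_{N,j}-E(\beta_j\mid y)\}$ converges in distribution to a nondegenerate stable law with index $3/2$ and mean zero.
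\item[(2)] If there is no separating pair, then $\bar\beta_N-E(\beta\mid y)=O_P(N^{-1/2}\log N)$.
\end{itemize}
\end{theorem}

In the second simulated dataset of Ghosh et al.\ (2018), the intercept and the predictor form a separating pair. One further correct digit there costs a thousand times as many iterations.

Any $\nu>1$ guarantees that the posterior means exist. The usual Monte Carlo rate requires more.

\begin{theorem}\label{th:t}
Suppose that the priors are Student-$t$ with $\nu\ge1$ degrees of freedom.
\begin{itemize}
\item[(1)] If $1<\nu<3$ and $X_j$ is a solitary separator, then $N^{(\nu-1)/(\nu+1)}\{\bar\beta_{N,j}-E(\beta_j\mid y)\}$ converges in distribution to a nondegenerate stable law with index $(\nu+1)/2$ and mean zero.
\item[(2)] For the stationary chain, $\sup_NN\Var(\bar\beta_{N,j})$ is finite for every $j$ if and only if $E(|\beta|^3\mid y)<\infty$. In that case $\sqrt N\{\bar\beta_N-E(\beta\mid y)\}$ is asymptotically normal.
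\end{itemize}
\end{theorem}

Theorems \ref{th:pair} and \ref{th:t} are proved in Appendix \ref{app:finite}.

\begin{remark}
The third moment is finite for every dataset when $\nu>3$, since $L\le1$. It is infinite when $\nu\le3$ and there is a solitary separator. Thus $t_7$ priors always give finite asymptotic variances, whereas $t_3$ priors do not, although they always give finite posterior variances.
\end{remark}

\section{Discussion}

When a posterior mean does not exist, the running mean of a Gibbs sampler can still look like a sound estimate. It moves slowly, and independent chains agree on it to first order. Its value nevertheless depends on the length of the run and on the choice of latent variables. We therefore suggest checking the design for solitary separators and separating pairs before averaging any output. If posterior means with conventional Monte Carlo standard errors are wanted from the P\'olya-Gamma sampler whatever the responses, the priors need more than three degrees of freedom.

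Some cases remain open. We assume full column rank, so $p>n$ is excluded. Theorem \ref{th:other}(1) and Theorem \ref{th:pair}(2) give bounds in probability and not limit laws. Under Cauchy priors with a solitary separator, we do not determine the error rate for the remaining coefficients. Finally, our method uses the structure of data augmentation and does not cover the No-U-Turn Sampler.

\section*{Appendix: Proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

Appendices \ref{app:forms}--\ref{app:poincare} contain estimates for the samplers and the posterior. Appendix \ref{app:laplace} uses them to find the limiting Laplace transform of a running mean. The theorems follow in Appendices \ref{app:critical} and \ref{app:finite}.

We abbreviate the three samplers as PG, HH and AC. We write $\Pi$ for the posterior, $\Pi(g;O)=\int_Og\,d\Pi$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2$ norms and inner products under the posterior. The positive constants $c$ and $C$ may change from line to line. Matrix inequalities refer to the positive semidefinite order. For both links, $L$ is log-concave and
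\[
L\le e^{-H},\qquad H(\beta)=\sum_i\max(-z_i^T\beta,0).
\]

Each sampler has a positive transition density, so it converges in total variation from every starting point (Tierney 1994). It can thus be coupled to agree with a stationary chain after a fixed time, with probability as close to one as we like. In all our limit statements the weight of a single iterate tends to zero. We may therefore assume that the chain is stationary.

\subsection{Two Bounds on the Dirichlet Form}\label{app:forms}

Each sampler draws a latent vector $\xi$ given $\beta$, and then draws $\beta$ from a normal distribution with covariance $V(\xi)$. Let $Th=E\{h(\xi)\mid\beta\}$, with adjoint $T^*g=E\{g(\beta)\mid\xi\}$. The transition operator is $P=TT^*$, and its Dirichlet form is
\[
\cE(g)=\langle g,g-Pg\rangle=E\Var(g\mid\xi);
\]
see Liu et al.\ (1994). Let $\bar V(\beta)=E(V\mid\beta)$. Define an exponent $\zeta$ and a function $\lambda$ by
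\[
\text{PG: }\zeta=1,\ \lambda(t)=\frac{\tanh(t/2)}{2t};\qquad
\text{HH: }\zeta=2,\ \lambda=\frac32;\qquad
\text{AC: }\zeta=2,\ \lambda=1.
\]
Let $\Delta(\beta)=\diag\{1/(1+\beta_j^2)\}$ for independent priors, and $\Delta(\beta)=I/(1+|\beta|^2)$ for the multivariate Cauchy prior. For a sufficiently large constant $C_0$, put
\[
J(\beta)=\sum_i\lambda(x_i^T\beta)x_ix_i^T+C_0\Delta(\beta),\qquad
\cD(\phi)=\Pi(\nabla\phi^TJ^{-1}\nabla\phi).
\]

\begin{lemma}\label{lem:forms}
(1) If $h$ is bounded, then $\phi=Th$ is $C^1$ and $\|\phi\|^2+\cD(\phi)\le\|h\|^2$.

(2) If $g$ is bounded and Lipschitz, then $\cE(g)\le\Pi(\nabla g^T\bar V\nabla g)$. Moreover, $\bar V\le C(1+|\beta|)I$ for PG, $\bar V\le CI/L(\beta)$ for HH, and $\bar V\le(X^TX)^{-1}$ for AC.
\end{lemma}

\begin{proof}
(1) We have $\|h\|^2=\|\phi\|^2+E\Var(h\mid\beta)$. The laws of $\xi$ given $\beta$ have a fixed support and permit differentiation under the integral sign. The claim therefore follows from the Cram\'er-Rao inequality if their Fisher information is at most $J(\beta)$.

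Information adds over the conditionally independent parts of $\xi$. Each reciprocal prior variance has a gamma law with a fixed shape $a$ and a quadratic rate $r(\beta)$, and contributes $a\nabla r\nabla r^T/r^2$. These terms sum to at most $C_0\Delta$. It remains to bound by $\lambda(t)$ the information about $t=x_i^T\beta$ in the latent variables of observation $i$.

For PG, the density of $\omega_i$ depends on $t$ through the factor $\cosh(t/2)e^{-t^2\omega_i/2}$. Its mean is $\lambda(t)$, and the information is
\begin{equation}\label{eq:pg}
t^2\Var(\omega_i\mid\beta)=\lambda(t)-\frac1{4\cosh^2(t/2)}\le\lambda(t).
\end{equation}
For AC, the information is the variance of a unit normal variable truncated to a half-line, which is at most one. For HH, the score is $e_i/\tau_i$ minus its mean. Differentiating the normal mixture representation of the logistic density $q$ gives
\[
E(e_i^2/\tau_i^2\mid e_i)=\frac{q''(e_i)}{q(e_i)}-\frac{q'(e_i)}{e_iq(e_i)}\le1+\frac12,
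\]
because $q'(t)/q(t)=-\tanh(t/2)$.

(2) The first claim is the Gaussian Poincar\'e inequality, applied conditionally on $\xi$. For AC, $V\le(X^TX)^{-1}$. For HH, $V\le C(\sum_i\tau_i)I$, and the conditional mean of $\tau_i$ is at most its prior mean $\pi^2/3$ divided by $F(z_i^T\beta)\ge L(\beta)$. For PG, $V\le C(\sum_i\omega_i^{-1})I$, and
\begin{equation}\label{eq:inverse}
E(\omega_i^{-2}\mid\beta)=\int_0^\infty\frac{s\cosh(t/2)}{\cosh(\sqrt{t^2+2s}/2)}\,ds
\le\int_0^\infty v(v+2|t|)(v+|t|)e^{-v/2}\,dv\le C(1+|t|)^2,
\end{equation}
by the substitution $v=\sqrt{t^2+2s}-|t|$.
\end{proof}

\subsection{The Posterior and the Samplers Far from the Origin}\label{app:tails}

The limit laws arise in three settings. Each has a family $\cS$ of separating sets and a tail index $\kappa$.
\begin{itemize}
\item[(I)] The priors are independent, $1\le\nu<3$, and there is a solitary separator. Here $\cS$ consists of the separating singletons and $\kappa=\nu$.
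\item[(II)] The priors are independent Cauchy, and there is a separating pair but no solitary separator. Here $\cS$ consists of the separating pairs and $\kappa=2$.
\item[(III)] The prior is multivariate Cauchy and the separation is complete. Here $\cS$ consists of the set $\{1,\dots,p\}$ and $\kappa=1$.
\end{itemize}
In all three, $1\le\kappa<2+\zeta$. Given $S$, we write $\beta=(Rb,u)$ with $b\in\R^S$ and $u\in\R^{S^c}$. The variable $u$ is absent if $S^c$ is empty.

In (II), the closure $\bar\cC_S$ meets the coordinate axes only at zero, since otherwise there would be a solitary separator. Hence in every setting the cones $\bar\cC_S\times\{0\}$, $S\in\cS$, meet each other only at zero.

\begin{lemma}\label{lem:tail}
For each $S\in\cS$ there are a positive probability density $\rho_S$ and a function $w_S$, positive and continuous on $\bar\cC_S\setminus\{0\}$ and homogeneous of degree $-|S|-\kappa$, such that
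\[
R^{\kappa+|S|}p(Rb,u\mid y)\to w_S(b)\rho_S(u)\qquad(R\to\infty)
\]
locally uniformly on $\cC_S\times\R^{S^c}$. If the functions $U_R$ are uniformly bounded and vanish on $\{|\beta|<\delta R\}$ for some $\delta>0$, then along any sequence $R\to\infty$,
\begin{equation}\label{eq:fatou}
\limsup R^\kappa\Pi(U_R)\le\sum_{S\in\cS}\int\!\!\int_{\cC_S}\limsup U_R(Rb,u)\,w_S(b)\rho_S(u)\,db\,du.
\end{equation}
\end{lemma}

\begin{proof}
For $b\in\cC_S$, the untied factors of $L(Rb,u)$ tend to one and the tied factors depend only on $u$. This gives the first claim. In (I) and (II), $w_S\propto\prod_{j\in S}|b_j|^{-\nu-1}$, and $\rho_S$ is proportional to the prior density of $u$ times the tied factors. In (III), $w_S\propto(b^T\Sigma^{-1}b)^{-(p+1)/2}$. For any nonempty $S$, separating or not, almost every $b\notin\cC_S$ has $H(b,0)>0$, and then $L(Rb,u)\to0$.

Inequality \eqref{eq:fatou} now follows from the reverse Fatou lemma once we have an integrable bound. In (III) the bound is $C|b|^{-p-1}$ on $|b|\ge\delta$.

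In (I), divide $\R^p$ according to the coordinate $j$ of largest modulus. On the $j$th part, intersected with $\{|\beta|\ge\delta R\}$, we have $|b|\ge\delta/\sqrt p$, and the rescaled density is at most $C|b|^{-\nu-1}p(u)$.

In (II), $H$ is positive on the coordinate axes away from zero. So there is $\eta>0$ such that $H(\beta)\ge\eta|\beta|$ whenever the second largest $|\beta_j|$ is at most $\eta|\beta|$. That region contributes $O(R^2e^{-\eta\delta R})$. Divide the rest according to the set $S$ of the two largest coordinates. There $|b_j|\ge\eta\delta$ for $j\in S$, and the bound is $C\prod_{j\in S}b_j^{-2}\,p(u)$.
\end{proof}

Applying \eqref{eq:fatou} to $\pm U_R$ gives convergence whenever $U_R(Rb,u)$ converges almost everywhere. Let $\mu$ be the measure on $\R^p$ with density $w_S$ on each $\cC_S\times\{0\}$. Lemma \ref{lem:tail} and integration by parts give, for $R\ge2$ and $a\ge0$,
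\begin{equation}\label{eq:moments}
\Pi(|\beta|>R)\le CR^{-\kappa},\qquad
\Pi\{(1+|\beta|)^a;|\beta|\le R\}\le
\begin{cases}CR^{a-\kappa},&a>\kappa,\\ C\log R,&a\le\kappa.\end{cases}
\end{equation}

For $b\in\cC_S$, define the matrix $A_S(b)$ by
\[
A_S(b)^{-1}=\sum_{i\text{ untied}}\frac{z_{i,S}z_{i,S}^T}{2z_{i,S}^Tb}\quad\text{(PG)},\qquad
A_S(b)^{-1}=\lambda X_S^TX_S\quad\text{(HH, AC)}.
\]
Then $A_S(b)\le C|b|^{2-\zeta}I$, and $A_S(b)\le A_S(b+b_0)$ for $b_0\in\cC_S$. From the definition of $J$,
\begin{equation}\label{eq:Jlimit}
R^{2-\zeta}J_{SS}(Rb,u)\to A_S(b)^{-1}
\end{equation}
locally uniformly on $\cC_S\times\R^{S^c}$. The next lemma shows that the same matrix governs the upper bound of Lemma \ref{lem:forms}. Let $Q_S=(X_S^TX_S)^{-1}X_S^TX$, so that $Q_S(b,0)=b$.

\begin{lemma}\label{lem:match}
For PG and AC, and all $S\in\cS$, $b\in\cC_S$, $u\in\R^{S^c}$ and $v\in\R^S$,
\[
\limsup_{R\to\infty}R^{\zeta-2}\,v^TQ_S\bar V(Rb,u)Q_S^Tv\le v^TA_S(b)v.
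\]
\end{lemma}

\begin{proof}
For AC, use $Q_S(X^TX)^{-1}Q_S^T=A_S$.

For PG, \eqref{eq:pg} and Chebyshev's inequality give $R\omega_i\to1/(2z_{i,S}^Tb)$ in probability for untied $i$. Also $R/\gamma_j\to\infty$ in probability for $j\notin S$. Let $I_{S^c}$ be the projection on the coordinates outside $S$. For each fixed $a>0$, with probability tending to one,
\[
\frac VR\le\Bigl(1+\frac1a\Bigr)\Bigl(\sum_{i\text{ untied}}\frac{z_iz_i^T}{2z_{i,S}^Tb}+aI_{S^c}\Bigr)^{-1}.
\]
By \eqref{eq:inverse}, $V/R$ is uniformly integrable, so the bound holds for $\bar V/R$ up to $o(1)$. As $a\to\infty$, the right side tends to the matrix with $SS$ block $A_S(b)$ and zeros elsewhere. The $S$ block of $Q_S^Tv$ is $v$, which finishes the proof.
\end{proof}

\subsection{A Weighted Poincar\'e Inequality}\label{app:poincare}

The following lemma holds for every response vector, and not only in settings (I)--(III). Let $m(\phi)$ be the mean of $\phi$ under the density proportional to $L$ on $[-1,1]^p$.

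\begin{lemma}\label{lem:poincare}
For every bounded $C^1$ function $\phi$,
\[
\Pi\bigl[\{\phi-m(\phi)\}^2(1+|\beta|)^{-\zeta}\bigr]\le C\,\cD(\phi).
\]
\end{lemma}

\begin{proof}
For $k\in\{0,1,\dots\}^p$, put
\[
D_k=\prod_j[-2^{k_j},2^{k_j}],\quad R_k=2^{\max_jk_j},\quad Z_k=\int_{D_k}L,\quad W_k=2^{-(\nu+1)|k|_1}Z_k.
\]
Let $\Pi_k$ have density $L/Z_k$ on $D_k$. Summing geometric series shows that $\Pi$ lies between two constant multiples of $\sum_kW_k\Pi_k$. For the multivariate Cauchy prior the same holds if we use only $k$ with equal entries and replace $\nu$ by $1/p$. The argument below then applies unchanged. Write $\Gamma=\nabla\phi^TJ^{-1}\nabla\phi$.

\textbf{We first bound the variance on one box.} We claim that
\begin{equation}\label{eq:box}
\Var_{\Pi_k}(\phi)\le CR_k^\zeta\,\Pi_k(\Gamma).
\end{equation}
Consider a density proportional to $e^{-U-U_1}$ on a convex set, with $U_1$ convex and $\nabla^2U>0$. The inequality of Brascamp and Lieb (1976) gives $\Var(\phi)\le E\{\nabla\phi^T(\nabla^2U)^{-1}\nabla\phi\}$. A bounded change in the log density costs only a constant factor (Holley and Stroock 1987). So it suffices to write $-\log L=U+U_1+O(1)$ on $D_k$, uniformly in $k$, with $\nabla^2U\ge cR_k^{-\zeta}J$.

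If $\zeta=2$, then $J$ is bounded, and we take $U=|\beta|^2/R_k^2$ and $U_1=-\log L$.

If $\zeta=1$, choose $r=CR_k$ so that $1+|z_i^T\beta|\le r$ on $D_k$. Let
\[
v_1(t)=(1+|t|)\log(1+|t|)-|t|,\qquad v_2(t)=t\arctan t-\tfrac12\log(1+t^2).
\]
Their second derivatives are $1/(1+|t|)\ge\lambda(t)$ and $1/(1+t^2)$. Take
\[
U=\frac1r\sum_iv_1(z_i^T\beta)+\frac1r\sum_jv_2(\beta_j),\qquad
U_1=\sum_i\Bigl\{\Bigl(\frac12-\frac{\log r}r\Bigr)|z_i^T\beta|-\frac{z_i^T\beta}2\Bigr\}.
\]
Then $\nabla^2U\ge cJ/r$, and $U_1$ is convex because $(\log r)/r<1/2$. We have $|v_1(t)-|t|\log r|\le3r$ when $1+|t|\le r$. Also $0\le v_2(t)\le\pi|t|/2$ and $-\log F(t)=(|t|-t)/2+O(1)$. These give the required decomposition, and \eqref{eq:box} follows.

\textbf{We next compare the weights of nested boxes.} For an integer $t\ge0$, let $k(t)$ have entries $\max(k_j-t,0)$. We claim that
\begin{equation}\label{eq:Z}
Z_{k(t)}\ge c\,2^{-|k-k(t)|_1}Z_k.
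\end{equation}
Let $S=\{j:k_j>0\}$, and suppose first that $t\le\min_{j\in S}k_j$. With $a=2^{-t}$, the map $(b,u)\mapsto(ab,u)$ takes $D_k$ onto $D_{k(t)}$ and has Jacobian $2^{-|k-k(t)|_1}$. Since $L\le1$ is log-concave and $u$ lies in the unit cube,
\[
L(ab,u)\ge L(b,u)^aL(0,u)^{1-a}\ge cL(b,u).
\]
This proves \eqref{eq:Z} in this case. A general $t$ needs at most $p$ such steps, so \eqref{eq:Z} always holds. Consequently
\[
\Pi_{k(1)}\le C\Pi_k,\qquad W_k\le C2^{-\nu|k-k(t)|_1}W_{k(t)}.
\]

\textbf{Finally we sum over the boxes.} The first of these bounds gives $\{\Pi_k(\phi)-\Pi_{k(1)}(\phi)\}^2\le C\Var_{\Pi_k}(\phi)$. Telescope along $k,k(1),\dots,0$, and apply \eqref{eq:box} and the Cauchy-Schwarz inequality. This yields
\[
R_k^{-\zeta}\,\Pi_k[\{\phi-m(\phi)\}^2]\le C\sum_{t\ge0}2^{-\zeta t/2}\,\Pi_{k(t)}(\Gamma).
\]
Multiply by $W_k$ and sum over $k$. The right side becomes at most
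\[
C\sum_t2^{-\zeta t/2}\sum_lW_l\Pi_l(\Gamma)\sum_{k\ge l}2^{-\nu|k-l|_1}\le C\,\cD(\phi).
\]
On the left, keeping for each $\beta$ only the smallest box that contains it shows that $\sum_kW_kR_k^{-\zeta}\Pi_k\ge c(1+|\beta|)^{-\zeta}\Pi$.
\end{proof}

\subsection{The Laplace Transform of a Running Mean}\label{app:laplace}

Assume one of (I)--(III). Let $f$ be continuous, positively homogeneous of degree one, and positive away from zero. Put
\[
R=N^{1/(\kappa+\zeta)},\quad\epsilon=R^{-1-\zeta},\quad a_N=R^{\kappa-1}\Pi(f;|\beta|\le R),\quad
Y_N(f)=\epsilon\sum_{t=1}^Nf(\beta^{(t)})-a_N.
\]
Note that $N\epsilon=R^{\kappa-1}$. By \eqref{eq:moments} and $\kappa<2+\zeta$,
\begin{equation}\label{eq:small}
a_N=O(R^{\kappa-1}\log R),\qquad a_N^2/N\to0,\qquad N\epsilon^2\,\Pi(f^2;|\beta|\le CR)\to0.
\end{equation}

Call $G\in H^1_{\mathrm{loc}}(\cC_S)$ \emph{admissible} if
\[
\nabla G^TA_S\nabla G+(G-1)^2|b|^{-\zeta}1_{\{|b|\le1\}}+|b|G^21_{\{|b|>1\}}
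\]
is integrable against $w_S$. For such $G$, define
\[
\cB_S(f,G)=\int_{\cC_S}\bigl\{\nabla G^TA_S\nabla G+f(b,0)(G^2-1_{\{|b|\le1\}})\bigr\}w_S\,db.
\]
The integral converges by the Cauchy-Schwarz inequality, since $\kappa<2+\zeta$. We call its first term the energy. Let
\[
B(f)=\sum_{S\in\cS}\ \inf_{G\text{ admissible}}\cB_S(f,G).
\]
A \emph{cutoff} is a smooth, compactly supported function with values in $[0,1]$ that equals one near the origin.

\begin{lemma}\label{lem:dense}
The infimum of $\cB_S(f,\cdot)$ is unchanged if it is taken only over restrictions to $\cC_S$ of cutoffs on $\R^S$.
\end{lemma}

\begin{proof}
Truncating an admissible $G$ to $[0,1]$ does not increase $\cB_S$. Let $\chi$ be smooth and increasing, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Replace $G$ by
\[
\{1-(1-G)\chi(|b|/\delta)\}\{1-\chi(\delta|b|)\}.
\]
The terms of the gradient that involve $\chi'$ have energy at most
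\[
C\int_{|b|\le2\delta}(1-G)^2|b|^{-\zeta}w_S+C\int_{|b|\ge1/\delta}|b|^{-\zeta}w_S,
\]
which tends to zero with $\delta$. The other terms converge by dominated convergence. So we may assume that $G$ is one near zero and has bounded support.

Now replace $G$ by $G(\cdot+\delta b_0)$ with $b_0\in\cC_S$. The energy grows by at most a factor $1+o(1)$ as $\delta\to0$, because $A_S(b)\le A_S(b+\delta b_0)$ and $w_S$ is positive and continuous on $\bar\cC_S\setminus\{0\}$. The second term of $\cB_S$ converges. The translated function is in $H^1_{\mathrm{loc}}$ on a neighborhood of $\bar\cC_S$, so it can be mollified and extended to a cutoff.
\end{proof}

\begin{proposition}\label{prop:laplace}
For all three samplers, $\limsup_NEe^{-Y_N(f)}$ is finite and at most $e^{-B(f)}$. For PG and AC, $B(f)$ is finite and $Ee^{-Y_N(f)}\to e^{-B(f)}$.
\end{proposition}

\begin{proof}
The operator $\cM=T^*e^{-\epsilon f}T$ is positive semidefinite and preserves nonnegative functions. By the Markov property,
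\[
E\exp\Bigl\{-\epsilon\sum_{t=1}^Nf(\beta^{(t)})\Bigr\}=\langle1,\cM^N1\rangle.
\]

\textbf{We first reduce the upper bound to a variational problem.} Let $f_N=N(1-e^{-\epsilon f})$ and
\[
\Lambda_N=\inf\{N\cD(\phi)+\Pi(f_N\phi^2):\ \phi\text{ bounded and }C^1,\ \|\phi\|=1\}.
\]
The norm of $\cM$ is the supremum of $\Pi\{e^{-\epsilon f}(Th)^2\}/\|h\|^2$ over bounded $h$. By Lemma \ref{lem:forms}(1),
\[
\|\cM\|\le\sup_{\|\phi\|=1}\frac{1-\Pi(f_N\phi^2)/N}{1+\cD(\phi)}\le\frac1{1+\Lambda_N/N}.
\]
Since $a_N^2/N\to0$, it suffices to show that $\Lambda_N-a_N$ is bounded below and has lower limit at least $B(f)$.

Take near minimizers $\phi=\phi_N$, and set $E_N=N\cD(\phi)+\Pi(f_N\phi^2)-a_N$. We pass to a subsequence that attains the lower limit, and may assume that $E_N$ is bounded above. Put
\[
d=N\cD(\phi),\qquad d'=\Pi(f_N\phi^2;|\beta|>R),\qquad m=m(\phi),\qquad\psi=\phi-m.
\]
After a change of sign, $0\le m\le C$. Lemma \ref{lem:poincare} gives
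\begin{equation}\label{eq:hardy}
\Pi\{\psi^2(1+|\beta|)^{-\zeta}\}\le Cd/N.
\end{equation}

\textbf{We next show that $d$ and $d'$ are bounded.} On $\{|\beta|>R\}$ we have $f_N\ge cR^\kappa$. Expand the identity $\|\phi\|^2=1$, writing $\phi=m+\psi$ on $\{|\beta|\le R\}$. With \eqref{eq:moments} and \eqref{eq:hardy}, this gives
\begin{align*}
|1-m^2|&\le m^2\Pi(|\beta|>R)+\Pi(2m|\psi|+\psi^2;|\beta|\le R)+\Pi(\phi^2;|\beta|>R)\\
&\le CR^{-\kappa}(1+d+d')+C(d\log R)^{1/2}R^{-\min\{\kappa,(\kappa+\zeta)/2\}}.
\end{align*}
Both $\kappa$ and $(\kappa+\zeta)/2$ exceed $\kappa-1$, so $(1+a_N)|1-m^2|=o(1+d+d')$. Also $\Pi(f_N;|\beta|\le R)=a_N+o(1)$ by \eqref{eq:small}. Therefore
\begin{equation}\label{eq:EN}
E_N=d+d'+\Pi(f_N\psi^2;|\beta|\le R)+2m\,\Pi(f_N\psi;|\beta|\le R)+o(1+d+d').
\end{equation}
Since $f_N\le CR^{\kappa-1}|\beta|$, \eqref{eq:hardy} gives for any $O\subseteq\{|\beta|\le R\}$
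\begin{equation}\label{eq:linear}
\Pi(f_N|\psi|;O)^2\le Cd\cdot R^{\kappa-2-\zeta}\,\Pi\{(1+|\beta|)^{2+\zeta};O\}\le Cd.
\end{equation}
Hence $E_N\ge(d+d')/2-C\sqrt d-1$ for large $N$. So $E_N$ is bounded below, $d$ and $d'$ are bounded, and $m\to1$.

\textbf{We now pass to the limit.} For $S\in\cS$, let $G_{S,N}(b,u)=\phi_N(Rb,u)$. At $\beta=(Rb,u)$,
\[
N\,\nabla\phi^TJ^{-1}\nabla\phi\ \ge\ R^\kappa\,\nabla_bG_{S,N}^T\,(R^{2-\zeta}J_{SS})^{-1}\,\nabla_bG_{S,N}.
\]
By Lemma \ref{lem:tail}, \eqref{eq:Jlimit} and \eqref{eq:hardy}, both $G_{S,N}$ and $\nabla_bG_{S,N}$ are bounded in $L^2_{\mathrm{loc}}(\cC_S\times\R^{S^c})$. Along a further subsequence they converge weakly to some $G_S$ and $\nabla_bG_S$. Also $R^{-\kappa}f_N(Rb,u)\to f(b,0)$ locally uniformly.

Choose a compact subset of each $\cC_S\times\R^{S^c}$. For large $N$, their images under $(b,u)\mapsto(Rb,u)$ are disjoint. The first three terms of \eqref{eq:EN} have nonnegative integrands, so we may restrict them to these images and use weak lower semicontinuity. The fourth term, restricted to the images, converges by weak convergence.

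Let $O$ be the part of $\{|\beta|\le R\}$ outside the images. In the middle expression of \eqref{eq:linear}, the region $|\beta|<\delta R$ contributes $O(\delta^{2+\zeta-\kappa})$ by \eqref{eq:moments}. By \eqref{eq:fatou}, the upper limit of the remaining contribution tends to zero as the compact sets increase to the whole domains. We conclude that
\[
\liminf E_N\ge\sum_{S\in\cS}\int\cB_S\{f,G_S(\cdot,u)\}\,\rho_S(u)\,du.
\]
Lower semicontinuity, applied to $d$, $d'$ and \eqref{eq:hardy}, also shows that $G_S(\cdot,u)$ is admissible for almost every $u$. So the right side is at least $B(f)$, which proves the upper bound.

\textbf{It remains to prove the lower bound.} Let $\Phi$ be a cutoff on $\R^p$, put $g=\Phi(\cdot/R)$, and suppose that $N\cE(g)$ is bounded. The function $h=T^*g$ takes values in $[0,1]$, and
\[
\|h\|^2=\langle g,Pg\rangle=\|g\|^2-\cE(g)=1-O(R^{-\kappa}).
\]
By the Cauchy-Schwarz inequality, $\langle h,\cM h\rangle=\Pi\{e^{-\epsilon f}(Pg)^2\}\ge\|h\|^4/\Pi(e^{\epsilon f}g^2)$. Jensen's inequality for the spectral measure of $\cM$ now gives
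\[
\langle1,\cM^N1\rangle\ge\langle h,\cM^Nh\rangle\ge\|h\|^2\Bigl[1+\frac{\cE(g)+\Pi\{(e^{\epsilon f}-1)g^2\}}{\|h\|^2}\Bigr]^{-N}.
\]
By \eqref{eq:small} and Lemma \ref{lem:tail},
\[
N\Pi\{(e^{\epsilon f}-1)g^2\}=a_N+\int f(\Phi^2-1_{\{|\beta|\le1\}})\,d\mu+o(1).
\]
Since $a_NR^{-\kappa}\to0$, we obtain for all three samplers
\begin{equation}\label{eq:lower}
\liminf\log Ee^{-Y_N(f)}\ge-\limsup N\cE(g)-\int f(\Phi^2-1_{\{|\beta|\le1\}})\,d\mu.
\end{equation}

Now consider PG or AC, and let $G_S$ be any cutoffs on the spaces $\R^S$. Take a smooth partition of unity $\chi_0,(\chi_S)_{S\in\cS}$ on $\R^p\setminus\{0\}$, homogeneous of degree zero. Choose it so that $\chi_S=1$ near $(\bar\cC_S\setminus\{0\})\times\{0\}$ and $|Q_S\beta|\ge|\beta|/2$ on the support of $\chi_S$. For any cutoff $\Phi_0$, the function
\[
\Phi(\beta)=\chi_0(\beta)\Phi_0(\beta)+\sum_S\chi_S(\beta)G_S(Q_S\beta),\qquad\Phi(0)=1,
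\]
is a cutoff. For $b\in\cC_S$ it satisfies $\Phi(b,0)=G_S(b)$ and $\nabla\Phi(b,0)=Q_S^T\nabla G_S(b)$. Lemmas \ref{lem:forms}(2), \ref{lem:tail} and \ref{lem:match} give
\[
\limsup N\cE(g)\le\sum_S\int_{\cC_S}\nabla G_S^TA_S\nabla G_S\,w_S\,db.
\]
So the right side of \eqref{eq:lower} is at least $-\sum_S\cB_S(f,G_S)$. By Lemma \ref{lem:dense}, $\liminf Ee^{-Y_N(f)}\ge e^{-B(f)}$. Since the upper limit is finite, so is $B(f)$.
\end{proof}

For $\theta\in(0,\infty)^{2p}$, let $f_\theta(\beta)=\sum_j(\theta_j^+\beta_j^++\theta_j^-\beta_j^-)$, where $\beta_j^\pm=\max(\pm\beta_j,0)$. Then $Y_N(f_\theta)=\theta^TY_N$. The vector $Y_N$ lists the centered and scaled running means of the $\beta_j^\pm$.

We use the following form of the continuity theorem. Suppose that $Ee^{-\theta^TY_N}\to\ell(\theta)<\infty$ on the open orthant, and that $\ell(s\theta)\to1$ as $s\downarrow0$. Then $Y_N$ converges in distribution to a vector with Laplace transform $\ell$. Indeed, boundedness of the transforms near each $\theta$ shows that every vague limit point of the laws has transform $\ell$. This determines the limit point, and letting $s\downarrow0$ shows that its mass is one.

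\subsection{Proofs of Theorems \ref{th:main}, \ref{th:other} and \ref{th:mvc}}\label{app:critical}

\begin{proof}[Proof of Theorem \ref{th:main} and Theorem \ref{th:other}(2)]
We are in setting (I) with $\kappa=1$, so $R^{1+\zeta}=N$. Fix a solitary separator $X_j$ and identify $\cC_{\{j\}}$ with $(0,\infty)$. On this half-line,
\[
w(b)=c_jb^{-2},\qquad A(b)=ab^{2-\zeta},\qquad f_\theta=\vartheta b.
\]
Here $\vartheta$ is the entry $\theta_j^\pm$ with the sign of $s_j$. The constant $a$ is $2/\sum_i|x_{ij}|$ for PG, and $1/(\lambda\sum_ix_{ij}^2)$ for HH and AC.

Substitute $t=\eta b^{(1+\zeta)/2}$ with $\eta=2(\vartheta/a)^{1/2}/(1+\zeta)$. Then
\[
\cB_{\{j\}}(f_\theta,G)=\frac{2c_j\vartheta}{1+\zeta}\int_0^\infty\bigl\{G'(t)^2+G(t)^2-1_{\{t\le\eta\}}\bigr\}\frac{dt}t.
\]
Let $G_*(t)=tK_1(t)$, where $K_0$ and $K_1$ are the modified Bessel functions of the second kind. We have $G_*'=-tK_0$, so $G_*$ solves the Euler equation $(G'/t)'=G/t$. It decays exponentially, and as $t\to0$,
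\[
G_*(t)=1+O(t^2|\log t|),\qquad K_0(t)=\log(2/t)-\gamma_E+o(1).
\]
Thus $G_*$ is admissible. Integration by parts shows that the first variation at $G_*$ towards any cutoff vanishes. By convexity and Lemma \ref{lem:dense}, $G_*$ is a minimizer. Another integration by parts gives the minimal value of the integral as
\[
\lim_{\delta\to0}\{\delta K_0(\delta)K_1(\delta)-\log(\eta/\delta)\}=\log(2/\eta)-\gamma_E.
\]
So the contribution of $j$ to $B(f_\theta)$ is
\begin{equation}\label{eq:explicit}
\frac{c_j\vartheta}{1+\zeta}\,\log\frac{(1+\zeta)^2ae^{-2\gamma_E}}{\vartheta}.
\end{equation}
This equals $-\log Ee^{-\vartheta Y}$ for
\[
Y=\frac{c_j}{1+\zeta}\,\cL+c_j\log\varrho_j,\qquad
\varrho_j^{1+\zeta}=(1+\zeta)\,a\,c_j\,e^{-2\gamma_E}.
\]

The transform $e^{-B(f_\theta)}$ factorizes over the solitary separators and does not involve the other entries of $\theta$. Proposition \ref{prop:laplace} and the continuity theorem give, jointly and with independent $\cL_j$,
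\[
\bar\beta_{N,j}-\Pi(\beta_j;|\beta|\le R)\ \Rightarrow\ \frac{s_jc_j}{1+\zeta}\,\cL_j+s_jc_j\log\varrho_j.
\]
For any $\varrho>0$, apply Lemma \ref{lem:tail} to $U_R=(\beta_j/R)(1_{\{|\beta_j|\le\varrho R\}}-1_{\{|\beta|\le R\}})$. This gives
\begin{equation}\label{eq:center}
M_j(\varrho R)-\Pi(\beta_j;|\beta|\le R)\to s_jc_j\log\varrho.
\end{equation}
The truncation levels in the two theorems are exactly $\varrho_jR$, so the limit laws follow. Finally, \eqref{eq:center} implies $M_j(er)-M_j(r)\to s_jc_j$, and hence $M_j(r)\sim s_jc_j\log r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:other}(1)]
Here $N=R^3$. Fix $f=f_\theta$ and let $s>0$ be small. By Proposition \ref{prop:laplace} and \eqref{eq:explicit},
\[
\limsup_NEe^{-sY_N(f)}\le e^{Cs\log(1/s)}.
\]
Take $\Phi(\beta)=\Phi_0(s^{1/3}\beta)$ for a fixed cutoff $\Phi_0$. Lemma \ref{lem:forms}(2) and the Cauchy prior tail give
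\[
\cE(g)\le C\int|\nabla g|^2p(\beta)\,d\beta\le Cs/N.
\]
Then \eqref{eq:lower}, applied to $sf$, gives $\liminf_NEe^{-sY_N(f)}\ge e^{-Cs\log(1/s)}$.

The two bounds show that $\limsup_NE(1-e^{-sY_N(f)})^2\to0$ as $s\to0$. By Markov's inequality, $\limsup_NP\{|Y_N(f)|>1/s\}\to0$, so $Y_N(f)$ is tight. As $\theta$ is arbitrary, the vector $Y_N$ is tight. The claim follows from \eqref{eq:center} with $\varrho=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mvc}]
We are in setting (III), with $R=\sqrt N$. Substituting $G(s^{1/2}b)$ for $G(b)$ in $\cB_S$ gives
\[
B(sf)=sB(f)-\tfrac12s\log s\int_{1<|\beta|\le e}f\,d\mu,
\]
which tends to zero with $s$. So $Y_N$ converges in distribution, and this is the first claim.

Applying Lemma \ref{lem:tail} to successive shells gives
\[
\frac{\Pi(\beta;|\beta|\le R)}{\log R}\to\int_{1<|\beta|\le e}\beta\,d\mu.
\]
The prior is the law of $t\tilde\beta$, where $1/t$ is the modulus of an independent standard normal variable. The density of $t$ is asymptotic to $(2/\pi)^{1/2}t^{-2}$. So the integral equals
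\[
\frac{(2/\pi)^{1/2}}{p(y)}E\Bigl(\tilde\beta1_{\{\tilde\beta\in\cC\}}\int_{1<t|\tilde\beta|\le e}\frac{dt}t\Bigr)
=\frac{(2/\pi)^{1/2}}{p(y)}E(\tilde\beta1_{\{\tilde\beta\in\cC\}}).
\]
The second claim follows because $\log R=\frac12\log N$.
\end{proof}

\subsection{Proofs of Theorems \ref{th:pair} and \ref{th:t}}\label{app:finite}

\begin{proof}[Proof of Theorem \ref{th:pair}(1) and Theorem \ref{th:t}(1)]
We are in setting (II) or (I), with $\zeta=1$ and $1<\kappa<3$. By Lemma \ref{lem:tail} and \eqref{eq:moments}, $R^{\kappa-1}\Pi(f;|\beta|>R)\to\int_{|\beta|>1}f\,d\mu$. So if we center $Y_N$ at the untruncated posterior means, its Laplace transform converges to $e^{-B^*(\theta)}$, where
\[
B^*(\theta)=\sum_{S\in\cS}\ \inf_{G\text{ cutoff}}\int_{\cC_S}\{\nabla G^TA_S\nabla G-f_\theta(1-G^2)\}w_S\,db.
\]
Replacing $G(b)$ by $G(sb)$ multiplies the two terms by $s^{\kappa+1}$ and $s^{\kappa-1}$. Hence each summand is homogeneous in $\theta$ of degree $\alpha=(\kappa+1)/2$. By the continuity theorem, the recentered $Y_N$ converges in distribution to some $Y$.

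The formula for $B^*$ also makes sense on the closed orthant. Both $-B^*(\theta)$ and $\log Ee^{-\theta^TY}$ are convex and lower semicontinuous there, and hence continuous along segments from the interior to the boundary. So they agree on the closed orthant.

Set all entries of $\theta$ except $\theta_j^+$ and $\theta_j^-$ to zero. Letting $s\to0$ above shows that a summand vanishes if $j\notin S$, and is strictly negative if $j\in S$. In the latter case $b_j$ has a constant sign on $\cC_S$. Therefore
\[
\log E\exp(-\theta_j^+Y_j^+-\theta_j^-Y_j^-)=k_+(\theta_j^+)^\alpha+k_-(\theta_j^-)^\alpha,
\]
with $k_\pm\ge0$ and $k_++k_->0$. These constants are finite because $-B^*$ is increasing in $\theta$.

Thus $Y_j^+$ and $Y_j^-$ are independent $\alpha$-stable variables with mean zero, and they are not both degenerate. Their difference is the limit of $R^{\kappa-1}\{\bar\beta_{N,j}-E(\beta_j\mid y)\}$, and $R^{\kappa-1}=N^{(\kappa-1)/(\kappa+1)}$.
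\end{proof}

\begin{proof}[Proof of Theorem \ref{th:t}(2)]
For centered $U\in L^2(\Pi)$, let $v(U)=\sup_g\langle U,g\rangle^2/\cE(g)$, the supremum being over bounded nonconstant $g$. Let $\bar U_N$ be the running mean of $U$. Since $P$ is positive semidefinite, the spectral theorem shows that $N\Var(\bar U_N)$ increases to a limit between $v(U)$ and $2v(U)$. If this limit is finite, $\sqrt N\bar U_N$ is asymptotically normal (Kipnis and Varadhan 1986).

Lemma \ref{lem:forms}(1) with $h=T^*g$ gives $\|g-Pg\|^2+\cD(Pg)\le\cE(g)$. By Lemma \ref{lem:poincare},
\[
\Pi[\{g-m(Pg)\}^2(1+|\beta|)^{-1}]\le C\,\cE(g).
\]
The Cauchy-Schwarz inequality now gives
\begin{equation}\label{eq:variance}
N\Var(\bar U_N)\le2v(U)\le C\,\Pi\{U^2(1+|\beta|)\}.
\end{equation}
Applied to centered linear functions, this proves that a finite third moment is sufficient, and it yields the central limit theorem.

Conversely, suppose that $\Pi(|\beta|^3)=\infty$. We may assume that $\Pi(|\beta|^2)<\infty$, since otherwise some variance is infinite at $N=1$. Let $U$ be the centered version of $\sum_iz_i^T\beta$. Full column rank gives
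\[
\sum_iz_i^T\beta=\sum_i|z_i^T\beta|-2H(\beta)\ge c|\beta|-2H(\beta).
\]
Put $g_r=\min(|\beta|,r)^2$ and $m_r=\Pi(|\beta|g_r)$, so that $m_r\to\infty$. The region $H>c|\beta|/4$ contributes $O(1)$ to any fixed posterior moment, because $L\le e^{-H}$. Hence $\langle U,g_r\rangle\ge cm_r/2-C$. Lemma \ref{lem:forms}(2) gives $\cE(g_r)\le C(1+m_r)$. So $v(U)=\infty$, and $N\Var(\bar\beta_{N,j})$ is unbounded for some $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:pair}(2)]
We show that $\Pi(R<|\beta|\le2R)\le CR^{-3}\log R$ for $R\ge2$. As in Lemma \ref{lem:tail}, apart from an exponentially small term, we need only consider points at which two coordinates exceed $\eta R$ in modulus. Let $S$ index these coordinates, and write $\beta=(b,u)$. The prior density there is at most $CR^{-4}p(u)$.

Since $\cC_S$ is empty, Gordan's theorem gives a nontrivial nonnegative combination of the untied $z_{i,S}$ that equals zero. For an $i$ with positive weight in this combination, $H(b,0)\ge c|z_{i,S}^Tb|$. Thus
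\[
L(b,u)\le\min\{1,\exp(C|u|-c|z_{i,S}^Tb|)\},
\]
and its integral over $|b|\le2R$ is at most $CR(1+|u|)$. Integrating against $p(u)$ over $|u|\le2R$ gives the stated bound.

It follows that $\Pi(|\beta|^3;|\beta|\le N)=O(\log^2N)$ and $\Pi(|\beta|;|\beta|>N)=O(N^{-2}\log N)$. Apply \eqref{eq:variance} to the centered version of $\beta_j1_{\{|\beta|\le N\}}$, and Markov's inequality to the running mean of the remainder.
\end{proof}

\end{document}
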